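# Local treatment effects without the compliers-defiers condition

Claude

*Autonomous unpublished manuscript*

## Abstract

When there are defiers, instrumental variable (IV) estimands are known to describe a subpopulation of compliers under a compliers-defiers condition, which the data generally cannot confirm. This paper determines what is identified once that condition is dropped. With a binary treatment and a binary instrument satisfying only independence and exclusion, I give necessary and sufficient conditions on the observed distribution for given marginal distributions, or a given average effect, to be those of a subpopulation of compliers of a given size in every compatible model. I then derive optimal estimands. If the outcome is binary and the usual testable inequalities hold strictly, both marginals are exactly identified for a subpopulation of positive size, and I find the largest such size. For any outcome, they are identified up to an explicit fraction of contamination, for a subpopulation at least as large as the first stage. If the outcome has no atoms, no estimand achieves a smaller fraction.

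## 1 Introduction

Under random assignment, exclusion, and the absence of defiers, IV identifies the average treatment effect of compliers and the marginal distributions of their potential outcomes (Imbens & Angrist, 1994; Angrist et al., 1996; Imbens & Rubin, 1997). Defiers are hard to rule out in many designs, for instance when the instrument is the identity of a judge or an encouragement letter.

De Chaisemartin (2013) shows that these results survive under a compliers-defiers (CD) condition: some compliers must match the defiers in number and in the marginal distributions of both potential outcomes. IV then describes the other compliers, whom he calls comvivors. CD is necessary and sufficient for that conclusion. However, it restricts the joint distribution of unobserved variables, and he shows that it has no consistent test. His theorem is also silent as soon as CD fails, however slightly.

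This paper removes CD. I call a conclusion *guaranteed* if it holds in every data generating process (DGP) compatible with the observed distribution. Defiers are unrestricted, although the researcher may cap their share. My first result characterizes all guaranteed conclusions that are expressed by linear restrictions on the size and marginal distributions of a subpopulation of compliers. The criterion is an explicit integral of observed probabilities. It yields the largest subpopulation which the Wald ratio is guaranteed to describe, and likewise for the Imbens-Rubin distributions. These sizes can be zero, but they can also be large. In an example with a first stage of 0.8, the Wald ratio is guaranteed to be the average effect for 78.6% of the population.

I then ask whether other estimands do better. With a binary outcome, suppose that the inequalities tested by Kitagawa (2015) hold strictly. Then a shrunken version of the IV estimands identifies both marginals exactly, for a subpopulation of compliers of positive size. No estimand does so for a larger one.

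With an arbitrary outcome, I construct two identified distributions which equal the marginals of a subpopulation of compliers, up to a fraction $\varepsilon^*$ of contamination. This subpopulation is at least as large as that of comvivors. When the outcome has no atoms and defiers are unrestricted, $\varepsilon^*$ is the smallest fraction that any estimand can guarantee. If Kitagawa's inequalities hold, it depends only on the two noncompliance rates, and it equals $1/17$ when both are 10%.

The closest papers are de Chaisemartin (2017), who only requires defiers to be matched in number and average effect, and Dahl et al. (2023), who use a local version of CD. Like Small et al. (2017), they restrict the unobserved outcomes of defiers relative to those of compliers, which I do not. Richardson & Robins (2010), Huber et al. (2017), Noack (2021), Picchetti (2026), and Tian et al. (2026) allow for defiers and bound effects for fixed groups, such as all compliers. I ask instead which quantities are causal for some subgroup of compliers.

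Assessing an estimand by the largest subpopulation it represents is an idea of de Chaisemartin (2012), developed by Poirier & Słoczyński (2024). The latter study estimands with identified weights on observed covariates. Here, the subjects who receive negative weights are unobserved, and so is their number.

Section 2 sets out the framework. Section 3 characterizes guaranteed conclusions, and Section 4 derives the optimal estimands. Section 5 deals with sampling error, Section 6 covers multivalued instruments and covariates, and Section 7 concludes. Proofs are in the appendix.

## 2 Framework and assumptions

Let $Z$ be a binary instrument, $D_z\in\{0,1\}$ the potential treatments, and $Y_{dz}$ the potential outcomes. Outcomes take values in a standard Borel space $\mathcal Y$, and all sets and functions are measurable. We observe $Z$, $D=D_Z$, and $Y=Y_{DZ}$. Compliers are $C=\{D_0=0,D_1=1\}$ and defiers are $F=\{D_0=1,D_1=0\}$. The first stage
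$$FS=P(D=1|Z=1)-P(D=1|Z=0)$$
is strictly positive. The next three assumptions are maintained in every result.

**Assumption 2.1** (Instrument independence) $(Y_{00},Y_{01},Y_{10},Y_{11},D_0,D_1)$ is independent of $Z$.

**Assumption 2.2** (Exclusion restriction) $Y_{d0}=Y_{d1}=Y_d$ for $d\in\{0,1\}$.

**Assumption 2.3** (Optional cap) $P(F)\le\bar p$, for a given $\bar p\in[0,1]$.

Setting $\bar p=0$ rules out defiers. Setting $\bar p=1$, the leading case, makes Assumption 2.3 vacuous.

The data identify the measures
$$P_d(A)=P(Y\in A,D=d|Z=d),\qquad Q_d(A)=P(Y\in A,D=d|Z=1-d).$$
Let $N_d$ be the positive part of the signed measure $P_d-Q_d$. The IV estimands are
$$f_d=\frac{P_d-Q_d}{FS},\qquad W=\int y\,df_1-\int y\,df_0.$$
The Wald ratio $W$ is defined when $Y$ is real and integrable.

A DGP is a distribution of $(Y_0,Y_1,D_0,D_1)$. It is *compatible* if it generates $(P_0,P_1,Q_0,Q_1)$ and satisfies the cap. The true DGP is compatible, so guaranteed conclusions are true.

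As in de Chaisemartin (2013), a subpopulation is an event that may depend on potential outcomes and on an auxiliary random draw. A subpopulation of compliers $S$ is thus described by a function $w=P(S|Y_0,Y_1,C)$ with values in $[0,1]$. It is latent, and it may differ from one DGP to another.

Some results use one more condition, which only involves observables.

**Assumption 2.4** (Weak more compliers than defiers: WMC) $P_d\ge Q_d$ for $d\in\{0,1\}$.

These are Kitagawa's inequalities. They say that $f_0$ and $f_1$ are probability distributions.

## 3 Identification of local treatment effects without CD

The benchmark is Theorem 3.1 of de Chaisemartin (2013).

**CD Theorem** *CD holds if and only if some subpopulation of compliers has size $FS$ and marginal distributions $f_0$ and $f_1$. Its average treatment effect is then $W$, whenever $W$ is defined.*

To handle all conclusions of this kind at once, call a *restriction* any family $\mathcal K$ of triples $(u,v,k)$, where $u$ is a $P_0$-integrable real function, $v$ is a $P_1$-integrable real function, and $k\in\mathbb R$. A subpopulation of compliers $S$ satisfies $\mathcal K$ if
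$$E[(v(Y_1)-u(Y_0))1_S]\ge k\quad\text{for all }(u,v,k)\in\mathcal K.$$
Including a triple and its negative gives an equality. A restriction can therefore fix the size of $S$, together with its marginals or its average effect. Let $\operatorname{cone}(\mathcal K)$ be the set of finite nonnegative combinations of elements of $\mathcal K$.

For $A,B\subseteq\mathcal Y$, define the identified quantities
$$L(A,B)=\max\{0,\;N_0(A)-P_1(B^c),\;N_1(B)-P_0(A^c),\;N_0(A)+N_1(B)-FS-\bar p\},\tag{3.1}$$
$$H(u,v)=\int_{\mathbb R}L(\{u\le t\},\{v>t\})\,dt.\tag{3.2}$$

**Theorem 3.1** *Let $\mathcal K$ be a restriction.*

1. *In a given compatible DGP, some subpopulation of compliers satisfies $\mathcal K$ if and only if $E[(v(Y_1)-u(Y_0))_+1_C]\ge k$ for all $(u,v,k)\in\operatorname{cone}(\mathcal K)$.*
2. *The existence of such a subpopulation is guaranteed if and only if $H(u,v)\ge k$ for all $(u,v,k)\in\operatorname{cone}(\mathcal K)$.*

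The first point is a duality statement in the tradition of Kellerer (1964) and Strassen (1965). The second replaces all unobservables by a formula in the data.

To interpret $L$, note that a mass of at least $N_0(A)$ compliers have $Y_0\in A$, while at most $P_1(B^c)$ have $Y_1\notin B$. The difference is a lower bound on $P(C,Y_0\in A,Y_1\in B)$, and the other terms in (3.1) are similar bounds. The proof shows that a single compatible DGP attains $L$ at every threshold $t$ in (3.2). That DGP need not have either the smallest or the largest possible share of defiers.

I now apply the theorem to marginal distributions. Let
$$x(A,B)=f_0(A)+f_1(B)-1,\qquad q(A,B)=\min\{\bar p,\,Q_0(A^c),\,Q_1(B^c)\}.$$
Under WMC, substituting $N_d=FS\,f_d$ and $P_d=FS\,f_d+Q_d$ in (3.1) gives
$$L(A,B)=\big(FS\cdot x(A,B)-q(A,B)\big)_+.\tag{3.3}$$

**Theorem 3.2** *Let $s>0$, and let $g_0,g_1$ be probability distributions on $\mathcal Y$.*

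1. *A compatible DGP has a subpopulation of compliers with size $s$ and marginals $g_0,g_1$ if and only if, for all $A,B$,*
$$s\,(g_0(A)+g_1(B)-1)\le P(C,Y_0\in A,Y_1\in B).\tag{3.4}$$
*Such a subpopulation is guaranteed if and only if (3.4) holds with $L(A,B)$ on the right.*
2. *Under WMC, a subpopulation of compliers with size $s$ and marginals $f_0,f_1$ is guaranteed if and only if*
$$s\le FS-\sup_{x(A,B)>0}\frac{q(A,B)}{x(A,B)}.$$

The conclusion of the CD Theorem is the case $g_d=f_d$, $s=FS$. In particular, the data and the cap imply CD exactly when WMC holds and $q(A,B)=0$ whenever $x(A,B)>0$.

Average effects can be guaranteed for larger subpopulations. For a real outcome, let
$$H_+(c)=\int L(\{y\le t\},\{y>t+c\})\,dt,\qquad H_-(c)=\int L(\{y\ge t\},\{y<t+c\})\,dt.$$

**Theorem 3.3** *Suppose $Y$ is real and integrable, and let $s>0$.*

1. *A subpopulation of compliers with size $s$ and average effect $\beta$ is guaranteed if and only if*
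$$s\le s(\beta):=\min\left\{\inf_{c<\beta}\frac{H_+(c)}{\beta-c},\;\inf_{c>\beta}\frac{H_-(c)}{c-\beta}\right\}.$$
2. *This holds for some $\beta$ if and only if $s\le\inf_{c<c'}\,(H_+(c)+H_-(c'))/(c'-c)$.*
3. *If $\mathcal Y=\{0,1\}$, WMC holds, and $W>0$, then $s(W)=\big(FS-q(\{0\},\{1\})/W\big)_+$.*

As a first example, let $\bar p=1$ and consider the following values of $P(Y=y,D=d|Z=z)$.

| $(y,d)$ | $(0,0)$ | $(1,0)$ | $(0,1)$ | $(1,1)$ |
|---|---|---|---|---|
| $z=0$ | 0.69 | 0.21 | 0.05 | 0.05 |
| $z=1$ | 0.05 | 0.05 | 0.37 | 0.53 |

Here $FS=0.8$ and $W=0.4$. One compatible DGP has defiers of mass 0.05 at $(Y_0,Y_1)=(1,0)$, and compliers of masses 0.37, 0.27, and 0.21 at $(0,0)$, $(0,1)$, and $(1,1)$. Treatment harms every defier and no complier, so CD fails, as does its 2017 version. Nevertheless, Theorem 3.2 guarantees the marginals $f_0,f_1$ for a subpopulation of size 0.55. Theorem 3.3 guarantees the effect $W$ for one of size 0.675.

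As a second example, let $f_0$ and $f_1$ be uniform on $[0,1]$ and $[0,3]$, with $Q_d=0.1f_d$ and $\bar p=1$. Then $FS=0.8$ and $W=1$. For $c\in[0,0.8]$,
$$H_+(c)=H_-(2-c)=0.8(1-c)-(1+c)^2/80+0.24c^2.$$
The first infimum is reached at $c\approx0.086$, and $s(W)\approx0.786$. Dropping CD costs less than 2% of the first stage.

## 4 Can one do better than the IV estimands?

### 4.1 Binary outcomes

Let $\mathcal Y=\{0,1\}$, and write $L_{ij}=L(\{i\},\{j\})$. Given $FS$, the IV marginals are summarized by
$$a=FS\,(f_0(\{0\})+f_1(\{1\})-1),\qquad b=FS\,(f_0(\{1\})+f_1(\{1\})-1).$$
The number $a=FS\cdot W$ is the reduced form. Define
$$a^*=L_{01}-L_{10},\qquad b^*=L_{11}-L_{00},\qquad s^*=FS-|a-a^*|-|b-b^*|.$$
Under WMC, (3.3) shows that $a^*$ and $b^*$ are obtained by moving $a$ and $b$ towards zero.

**Theorem 4.1** *Suppose $\mathcal Y=\{0,1\}$ and $f_d(\{y\})>0$ for all $d,y$. Then $s^*\ge2FS\min_{d,y}f_d(\{y\})>0$, and every compatible DGP has a subpopulation of compliers $CV$ such that*
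$$P(CV)=s^*,\qquad E[Y_1-Y_0|CV]=\frac{a^*}{s^*},$$
$$P(Y_0=1|CV)=\frac{s^*-a^*+b^*}{2s^*},\qquad P(Y_1=1|CV)=\frac{s^*+a^*+b^*}{2s^*}.$$
*No other pair of marginals is guaranteed at size $s^*$, and no pair is guaranteed at a larger size.*

When $\bar p=0$, this is the usual LATE theorem. In the first example, the guaranteed size rises from 0.55 to 0.70, and the identified effect is $0.27/0.70$. With a weak instrument and no cap, $a^*$ and $b^*$ can both be zero. The conclusion is then much less informative.

### 4.2 Arbitrary outcomes

Exact identification is not always possible beyond binary outcomes. Following Horowitz & Manski (1995), I measure the error by a fraction of contamination. For $\varepsilon\in[0,1)$, say that distributions $(g_0,g_1)$ *describe $S$ with contamination $\varepsilon$* if $P(S)>0$ and
$$g_d=(1-\varepsilon)P(Y_d\in\cdot\,|S)+\varepsilon r_d,\qquad d\in\{0,1\},$$
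for some probability distributions $r_0,r_1$. The $\tau$-quantile of $Y_d$ in $S$ then lies between the quantiles of $g_d$ of orders $(1-\varepsilon)\tau$ and $(1-\varepsilon)\tau+\varepsilon$.

Let $M_d=N_d(\mathcal Y)$ and $U_d=P_d(\mathcal Y)$. The numbers $\delta_0=U_1-M_0$ and $\delta_1=U_0-M_1$ are nonnegative: they are the slacks in the instrumental inequalities of Pearl (1995). Set
$$\lambda=\frac{\delta_0}{\delta_0+\delta_1},\qquad\varepsilon^*=\frac{\delta_0\delta_1}{U_0U_1-M_0M_1},$$
with $\lambda=1/2$ and $\varepsilon^*=0$ if both slacks vanish. Define the probability distributions
$$g_0^*\propto(1-\lambda)N_0+\lambda P_0,\qquad g_1^*\propto\lambda N_1+(1-\lambda)P_1.$$

**Theorem 4.2**

1. *Every compatible DGP has a subpopulation of compliers of size $(1-\lambda)M_0+\lambda M_1\ge FS$ which $(g_0^*,g_1^*)$ describe with contamination $\varepsilon^*<1$.*
2. *Suppose $Y$ has no atoms and $\bar p=1$. For any distributions $(g_0,g_1)$, there is a compatible DGP in which they describe no subpopulation of compliers with contamination below $\varepsilon^*$.*
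3. *Suppose WMC holds, and let $e=\min\{\varepsilon^*,\bar p/FS\}$. One of the pairs $(g_0^*,g_1^*)$ and $(f_0,f_1)$ is guaranteed to describe a subpopulation of compliers with contamination $e$. If moreover $Y$ has no atoms, then for any $(g_0,g_1)$ there is a compatible DGP in which they describe no subpopulation, of any size or composition, with contamination below $e$.*

The first point requires neither CD, nor WMC, nor a cap. Under WMC, the size is exactly $FS$, the slacks are $\delta_0=P(D=1|Z=0)$ and $\delta_1=P(D=0|Z=1)$, and
$$\varepsilon^*=\frac{\delta_0\delta_1}{FS(\delta_0+\delta_1)+\delta_0\delta_1}.$$
The optimal estimands are then proportional to $FS\,f_0+\lambda Q_0$ and $FS\,f_1+(1-\lambda)Q_1$. IV subtracts all of $Q_0$ and $Q_1$, treating them as the outcomes of never takers and always takers. Since some of those subjects may be defiers, it is better to subtract only part of each.

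The third point also shows a sharp difference between binary and continuous outcomes. Suppose WMC holds, $Y$ has no atoms, and noncompliance is two-sided. Then $e>0$ for every $\bar p>0$. Allowing an arbitrarily small share of unrestricted defiers is thus enough to prevent any estimand from exactly identifying the marginals of any subpopulation.

## 5 Testability

The conditions above only involve observables, so a sample can provide evidence that they hold. I show this for average effects.

Take an i.i.d. sample with $n_z\ge1$ observations such that $Z=z$. Fix $\alpha\in(0,1)$, and let $\eta_z=\sqrt{\log(16/\alpha)/(2n_z)}$. Let $\widehat L^\circ$ be the sample analogue of (3.1) with $N_d$ replaced by $P_d-Q_d$. Compute $\hat s(\beta)$ as in Theorem 3.3, using $(\widehat L^\circ-2\eta_0-2\eta_1)_+$ in place of $L$.

**Lemma 5.1** *Suppose $Y$ is real and integrable. Conditional on $(n_0,n_1)$, with probability at least $1-\alpha$, we have $\hat s(\beta)\le s(\beta)$ for all $\beta$ simultaneously.*

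One may therefore set $\beta$ equal to the IV estimate $\widehat W$. On this event, if $\hat s(\widehat W)>0$, then $\widehat W$ is the average effect of a subpopulation of compliers of that size.

## 6 Extensions

### 6.1 Extension to multivalued instruments

Let $Z\in\{0,\dots,K\}$ satisfy independence and exclusion. Let $\bar p$ cap the share of subjects for whom $z\mapsto D_z$ is not nondecreasing. Define compliers, $FS>0$, and all the estimands from the two values $0$ and $K$. Compatible DGPs must now reproduce the data at every value of $Z$.

**Theorem 6.1** *Suppose the measure $P(Y\in\cdot,D=1|Z=z)$ is nondecreasing in $z$, and the measure $P(Y\in\cdot,D=0|Z=z)$ is nonincreasing in $z$. Then the third point of Theorem 4.2 still holds.*

Under these testable inequalities, and with an atomless outcome, intermediate values of the instrument cannot reduce the guaranteed contamination.

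### 6.2 Extension to covariates

Let $X$ have finite support. Suppose Assumptions 2.1, 2.2, and 2.4 hold within each stratum, with first stage $FS(x)>0$. Apply the first point of Theorem 4.2 in each stratum, and let $CV$ be the union of the resulting subpopulations. Then $P(CV,X=x)=P(X=x)FS(x)$. The size of $CV$ and its covariate distribution are therefore exactly identified without CD. They coincide with those attributed to compliers when defiers are ruled out.

## 7 Concluding comments

Much of the CD Theorem can be recovered without CD. Researchers who suspect that there are defiers can report the guaranteed size $s(W)$ alongside the Wald ratio. Those interested in distributions can use the estimands of Section 4. These guarantees can be weak when the first stage is weak. The converse statements show that, in the cases they cover, stronger guarantees require further assumptions.

## A Proofs

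Write $|\cdot|$ for the total mass of a nonnegative measure, and let $\kappa=FS+\bar p$. The complier measure of a DGP is $\mu=P(C,(Y_0,Y_1)\in\cdot)$, with marginals $\mu_0,\mu_1$. I call $\mu$ compatible if it comes from a compatible DGP. Given real functions $u,v$, let $A_t=\{u\le t\}$ and $B_t=\{v>t\}$. By Tonelli's theorem,
$$\int(v(y_1)-u(y_0))_+\,d\mu=\int\mu(A_t\times B_t)\,dt.\tag{A.1}$$

The first lemma is the accounting that underlies existing bounds, such as those of Noack (2021).

**Lemma A.1** *A measure $\mu$ on $\mathcal Y^2$ is compatible if and only if $|\mu|\le\kappa$ and $N_d\le\mu_d\le P_d$ for both $d$.*

**Proof of Lemma A.1:**

Let $\nu_d$ be the $Y_d$-measure of defiers. Let $\sigma_0$ be the $Y_0$-measure of never takers, and $\sigma_1$ the $Y_1$-measure of always takers. A DGP generates the data if and only if
$$P_d=\mu_d+\sigma_d,\qquad Q_d=\nu_d+\sigma_d,\qquad d\in\{0,1\}.$$
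These equations give $P_d-Q_d\le\mu_d\le P_d$ and $|\mu|=FS+P(F)$. As $\mu_d\ge0$, the conditions are necessary.

Conversely, set $\sigma_d=P_d-\mu_d$ and $\nu_d=\mu_d-P_d+Q_d$. These measures are nonnegative, and $|\nu_0|=|\nu_1|=|\mu|-FS\le\bar p$. Couple $\nu_0$ and $\nu_1$ arbitrarily, and give never takers and always takers arbitrary values for their other potential outcome. The total mass is $|P_0|+|Q_1|=1$, so this defines a compatible DGP. QED.

Applying the lemma to the true DGP gives
$$\max\{M_0,M_1\}\le\min\{U_0,U_1,\kappa\}.\tag{A.2}$$

**Lemma A.2** *Every compatible $\mu$ satisfies $\mu(A\times B)\ge L(A,B)$ for all $A,B$. For any real functions $u,v$, some compatible $\mu$ satisfies $\mu(A_t\times B_t)=L(A_t,B_t)$ for all $t$.*

**Proof of Lemma A.2:**

We have
$$\mu(A\times B)\ge\mu_0(A)-\mu_1(B^c)=\mu_1(B)-\mu_0(A^c)=\mu_0(A)+\mu_1(B)-|\mu|.$$
Bounding each expression with Lemma A.1 proves the first claim.

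For the second, I choose the mass of compliers, then their marginals, then their joint distribution. The last two steps use trimming (Horowitz & Manski, 1995) and the comonotone coupling (Cambanis et al., 1976).

Let
$$h_0(t)=N_0(A_t)+P_0(A_t^c),\qquad h_1(t)=N_1(B_t)+P_1(B_t^c).$$
As $t$ goes from $-\infty$ to $+\infty$, $h_0$ decreases from $U_0$ to $M_0$ and $h_1$ increases from $M_1$ to $U_1$, both weakly. Let $\tilde m=\sup_t\min\{h_0(t),h_1(t)\}$. For every $t$,
$$\min\{h_0(t),h_1(t)\}\le\tilde m\le\max\{h_0(t),h_1(t)\}.\tag{A.3}$$
The second inequality holds because $h_1(t')\le h_1(t)$ for $t'\le t$, and $h_0(t')\le h_0(t)$ for $t'\ge t$.

Set $m=\min\{\tilde m,\kappa\}$. Letting $t\to\pm\infty$ and using (A.2) gives $m\ge\max\{M_0,M_1\}$. Also $m\le\min\{U_0,U_1\}$, since $h_d\le U_d$.

Form $\mu_0$ by adding to $N_0$ the part of $P_0-N_0$ of mass $m-M_0$ on which $u$ is highest. Form $\mu_1$ by adding to $N_1$ the part of $P_1-N_1$ of mass $m-M_1$ on which $v$ is lowest. Ties are split proportionally. Then
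$$\mu_0(A_t)=N_0(A_t)+(m-h_0(t))_+,\qquad\mu_1(B_t)=N_1(B_t)+(m-h_1(t))_+.$$
By (A.3), at most one of the two positive parts is nonzero, and $\min\{m,h_0,h_1\}=\min\{\kappa,h_0,h_1\}$. Hence
$$\mu_0(A_t)+\mu_1(B_t)-m=N_0(A_t)+N_1(B_t)-\min\{\kappa,h_0(t),h_1(t)\}.$$
The positive part of the right-hand side is $L(A_t,B_t)$.

Finally, couple the law of $u$ under $\mu_0/m$ with that of $v$ under $\mu_1/m$, by evaluating their quantile functions at a common uniform variable. Draw $Y_0$ given $u$, and $Y_1$ given $v$, from the regular conditional distributions. Let $\mu$ be $m$ times the resulting law. It is compatible by Lemma A.1, and
$$\mu(A_t\times B_t)=(\mu_0(A_t)+\mu_1(B_t)-m)_+=L(A_t,B_t).$$
QED.

**Proof of Theorem 3.1:**

*Proof of 1.* Write $\phi(y_0,y_1)=v(y_1)-u(y_0)$, which is $\mu$-integrable because $\mu_d\le P_d$. If $w$ satisfies $\mathcal K$, then $k\le\int w\phi\,d\mu\le\int\phi_+\,d\mu$ for every triple in the cone.

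Conversely, the set $\{0\le w\le1\}$ is weak-* compact in $L^\infty(\mu)$, and each inequality defines a closed subset of it. It thus suffices to satisfy finitely many inequalities $(\phi_i,k_i)_{i\le n}$.

The set $\mathcal E=\{(\int w\phi_i\,d\mu)_{i\le n}:0\le w\le1\}$ is compact and convex. Suppose it misses the orthant $\prod_i[k_i,\infty)$. Strict separation gives a vector $\theta$ whose maximum over $\mathcal E$ is below its infimum over the orthant. This forces $\theta\ge0$, and
$$\sum_i\theta_ik_i>\max_w\int w\sum_i\theta_i\phi_i\,d\mu=\int\Big(\sum_i\theta_i\phi_i\Big)_+d\mu.$$
This contradicts the hypothesis.

*Proof of 2.* By (A.1) and Lemma A.2,
$$H(u,v)=\min_{\mu\text{ compatible}}\int(v(y_1)-u(y_0))_+\,d\mu.\tag{A.4}$$
The condition in the first point therefore holds for all compatible $\mu$ if and only if $H(u,v)\ge k$ on the cone. QED.

**Proof of Theorem 3.2:**

If $S$ has size $s$ and marginals $g_0,g_1$, the left side of (3.4) is at most $P(S,Y_0\in A,Y_1\in B)$. This proves necessity.

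For sufficiency, let $\mathcal K$ consist of the triples $(u,v,s\int v\,dg_1-s\int u\,dg_0)$ with $u,v$ bounded. It is a linear space, and satisfying it means having size $s$ and marginals $g_0,g_1$. Under (3.4),
$$s\int v\,dg_1-s\int u\,dg_0=\int s\,(g_0(A_t)+g_1(B_t)-1)\,dt\le\int\mu(A_t\times B_t)\,dt.$$
Equation (A.1) and Theorem 3.1 give the subpopulation.

Lemma A.2 with $u=1_{A^c}$, $v=1_B$, and $t=0$ shows that
$$L(A,B)=\min_{\mu\text{ compatible}}\mu(A\times B).\tag{A.5}$$
This completes the first point. By (3.3), for $g_d=f_d$ the condition reads $sx\le(FS\cdot x-q)_+$. It is automatic if $x\le0$. If $x>0$, it is equivalent to $s\le FS-q/x$. QED.

**Proof of Theorem 3.3:**

*Proof of 1.* The restriction is $P(S)=s$ and $E[(Y_1-Y_0)1_S]=s\beta$. Its cone consists of the functions $\phi=\gamma+\theta(y_1-y_0)$ with $k=s(\gamma+\theta\beta)$, for $\gamma,\theta\in\mathbb R$.

By (A.4), $H_+(c)$ and $H_-(c)$ are the minima of $E[(Y_1-Y_0-c)_+1_C]$ and $E[(c-Y_1+Y_0)_+1_C]$ over compatible DGPs. After dividing by $|\theta|$, the conditions of Theorem 3.1 with $\theta\ne0$ become
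$$s(\beta-c)\le H_+(c),\qquad s(c-\beta)\le H_-(c),\qquad\text{for all }c.\tag{A.6}$$
Those with $\theta=0$ require $s\le P(C)$ in every compatible DGP. This follows from (A.6), by dividing $s(\beta-c)\le E[(Y_1-Y_0-c)_+1_C]$ by $|c|$ and letting $c\to-\infty$. As $H_\pm\ge0$, (A.6) is equivalent to $s\le s(\beta)$.

*Proof of 2.* Condition (A.6) says that $c'-H_-(c')/s\le\beta\le c+H_+(c)/s$ for all $c,c'$. Such a $\beta$ exists if and only if $s(c'-c)\le H_+(c)+H_-(c')$ for all $c,c'$. Only pairs with $c<c'$ matter.

*Proof of 3.* The functions $H_\pm$ are piecewise linear, with knots at $-1$, $0$, and $1$. Writing $q=q(\{0\},\{1\})$, Equation (3.3) gives
$$H_+(-1)=FS(1+W),\qquad H_+(0)=(FS\cdot W-q)_+,\qquad H_-(1)=FS(1-W).$$
Moreover $H_+=0$ on $[1,\infty)$ and $H_-=0$ on $(-\infty,0]$. The slope of $H_+$ below $-1$ is $-FS$, and that of $H_-$ above $1$ is $FS$. Checking (A.6) at the knots and on the unbounded pieces reduces it to $s\le FS$ and $sW\le(FS\cdot W-q)_+$. QED.

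**Proof of Theorem 4.1:**

Given a size $s>0$ and marginals $g_0,g_1$, let
$$\xi=s(g_0(\{0\})+g_1(\{1\})-1),\qquad\zeta=s(g_0(\{1\})+g_1(\{1\})-1).$$
Then $sg_0(\{1\})=(s-\xi+\zeta)/2$ and $sg_1(\{1\})=(s+\xi+\zeta)/2$. The four numbers $sg_d(\{y\})$ are $(s\pm\xi\pm\zeta)/2$. A triple $(s,\xi,\zeta)$ with $s>0$ therefore corresponds to probability distributions if and only if $|\xi|+|\zeta|\le s$.

Now apply Theorem 3.2. The inequalities in which $A$ or $B$ is empty are automatic. Those in which $A$ or $B$ equals $\mathcal Y$ say that $sg_d\le FS\,f_d$ for both $d$. This is equivalent to
$$s\le FS-|a-\xi|-|b-\zeta|.\tag{A.7}$$
Those in which both sets are singletons say that
$$\xi\in[-L_{10},L_{01}],\qquad\zeta\in[-L_{00},L_{11}].\tag{A.8}$$

By (3.3), $L_{01}\le a_+$ and $L_{10}\le(-a)_+$. Hence $a^*$ lies between $0$ and $a$, and it is the point of the first interval closest to $a$. The same holds for $b^*$, $b$, and the second interval. Conditions (A.7) and (A.8) thus imply $s\le s^*$, with equality only if $(\xi,\zeta)=(a^*,b^*)$.

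The triple $(s^*,a^*,b^*)$ satisfies both conditions. It corresponds to probability distributions, because
$$s^*-|a^*|-|b^*|=FS-|a|-|b|=2FS\min_{d,y}f_d(\{y\})>0.$$
QED.

**Proof of Theorems 4.2 and 6.1:**

The slacks are nonnegative by (A.2), and $M_d\ge FS>0$. Let
$$\Delta=U_0U_1-M_0M_1=\delta_1M_0+\delta_0U_0=\delta_0M_1+\delta_1U_1.$$
It is positive unless both slacks vanish.

*Proof of 1.* By Lemma A.1, the densities $w_d(y_0,y_1)=(dN_d/d\mu_d)(y_d)$ can be taken in $[0,1]$. The subpopulation given by $w_d$ has $Y_d$-measure $N_d$, and its $Y_{1-d}$-measure is at most $P_{1-d}$.

The subpopulation $S$ given by $(1-\lambda)w_0+\lambda w_1$ therefore has size $s=(1-\lambda)M_0+\lambda M_1$. Its two outcome measures are bounded by $(1-\lambda)N_0+\lambda P_0$ and $\lambda N_1+(1-\lambda)P_1$. These bounds have the same mass,
$$T=s+\lambda\delta_1=s+(1-\lambda)\delta_0.$$
Hence $g_d^*\ge(s/T)P(Y_d\in\cdot\,|S)$, which means that the contamination is $1-s/T<1$. If both slacks vanish, $T=s$. Otherwise $T=\Delta/(\delta_0+\delta_1)$, and $1-s/T=\delta_0\delta_1/\Delta$.

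*Two facts for the lower bounds.* First, take finitely many finite atomless measures, a probability distribution $g$, and $\alpha\in[0,1]$. There is a set carrying a fraction $\alpha$ of each atomless measure, and at most $\alpha$ of $g$. Indeed, Lyapunov's theorem states that the range of a finite atomless $\mathbb R^n$-valued measure is convex. Apply it to these measures and to the atomless part of $g$, then delete from the resulting set the countably many atoms of $g$.

Second, suppose $(g_0,g_1)$ describe $S$ with contamination $\varepsilon$, and $P(S,Y_0\in A,Y_1\in B)=0$. Then $P(Y_0\notin A|S)+P(Y_1\notin B|S)\ge1$, so
$$\varepsilon\ge1-g_0(A^c)-g_1(B^c).\tag{A.9}$$

*Proof of 2.* Assume $\varepsilon^*>0$, as there is nothing to prove otherwise. Let $\alpha_0=M_1\delta_0/\Delta$ and $\alpha_1=M_0\delta_1/\Delta$. The expressions for $\Delta$ give
$$\alpha_0+\alpha_1=1-\varepsilon^*,\qquad(1-\alpha_0)M_0=\alpha_1U_1,\qquad(1-\alpha_1)M_1=\alpha_0U_0.\tag{A.10}$$
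Choose $A^c$ carrying a fraction $\alpha_0$ of $P_0$ and of $N_0$, and at most $\alpha_0$ of $g_0$. Choose $B^c$ in the same way from $\alpha_1,P_1,N_1,g_1$.

By (A.10), the second and third terms in (3.1) are zero. The fourth is $\alpha_1U_1+\alpha_0U_0-FS-1<0$. Thus $L(A,B)=0$, and (A.5) gives a compatible DGP with no compliers in $A\times B$. In this DGP, (A.9) yields $\varepsilon\ge\varepsilon^*$ for every subpopulation of compliers.

*Proof of 3 and of Theorem 6.1.* I treat a general $K$, the binary instrument being $K=1$. Every compatible DGP is also compatible for the pair of values $(0,K)$, which satisfies WMC.

If $e=\varepsilon^*$, the guarantee follows from the first point. Otherwise $e=\bar p/FS<1$. Take $w=(w_0+w_1-1)_+$. As $w\le w_d$, this subpopulation has $Y_d$-measure at most $FS\,f_d$. Its size is at least $2FS-|\mu|\ge FS-\bar p$. Hence $(f_0,f_1)$ describe it with contamination $e$.

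For the lower bound, assume $e>0$. Start from the numbers in (A.10), and increase $\alpha_0$ until $\alpha_0+\alpha_1=1-e$. Then $(1-\alpha_0)M_0\le\alpha_1U_1$ and $(1-\alpha_1)M_1\le\alpha_0U_0$. As $M_d=FS$ and $U_d=FS+|Q_d|$, this means that
$$e\,FS\le\alpha_d|Q_d|,\qquad d\in\{0,1\}.\tag{A.11}$$

For $k=1,\dots,K$, define the nonnegative measures
$$m_1^k=P(Y\in\cdot,D=1|Z=k)-P(Y\in\cdot,D=1|Z=k-1),$$
$$m_0^k=P(Y\in\cdot,D=0|Z=k-1)-P(Y\in\cdot,D=0|Z=k).$$
They have a common mass $\pi_k$, and $\sum_k\pi_k=FS$. Choose $A^c$ carrying a fraction $\alpha_0$ of each of $Q_0,m_0^1,\dots,m_0^K$, and at most $\alpha_0$ of $g_0$. Choose $B^c$ in the same way for $d=1$. Let $\rho_0$ and $\rho_1$ be the restrictions of $Q_0$ to $A^c$ and of $Q_1$ to $B^c$, normalized to mass one. By (A.11), they are well defined and $Q_d\ge e\,FS\,\rho_d$.

Consider the DGP made of the following groups.

- Never takers have $Y_0$-measure $Q_0-e\,FS\,\rho_0$, and $Y_1\in B^c$.
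- Always takers have $Y_1$-measure $Q_1-e\,FS\,\rho_1$, and $Y_0\in A^c$.
- For each $k$, subjects with $D_z=1\{z<k\}$ have outcome measure $e\pi_k\,\rho_0\otimes\rho_1$.
- For each $k$, subjects with $D_z=1\{z\ge k\}$ have $Y_d$-measure $m_d^k+e\pi_k\rho_d$. Their outcomes are coupled on $(A\times B^c)\cup(A^c\times B)$.

The last coupling exists because $A$ and $B^c$ both receive mass $(1-\alpha_0)\pi_k$, while $A^c$ and $B$ both receive mass $(1-\alpha_1)\pi_k$.

The total mass is $|Q_0|+|Q_1|+FS=1$. Non-monotone subjects have mass $e\,FS\le\bar p$. At $Z=z$, the terms in $\rho_0$ and $\rho_1$ cancel. Treated subjects have outcome measure $Q_1+\sum_{k\le z}m_1^k$, and untreated subjects have outcome measure $Q_0+\sum_{k>z}m_0^k$. These are the observed measures, so the DGP is compatible.

In this DGP, $P(Y_0\in A,Y_1\in B)=0$. Equation (A.9) then gives $\varepsilon\ge e$ for every subpopulation. QED.

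**Proof of Lemma 5.1:**

The Dvoretzky-Kiefer-Wolfowitz inequality (Massart, 1990) states that an empirical distribution function based on $n$ i.i.d. draws has uniform error above $\eta$ with probability at most $2\exp(-2n\eta^2)$. For each $(z,d)$, apply it given $Z=z$ to the variable equal to $Y$ if $D=d$ and to $+\infty$ otherwise. Do the same with $-Y$ in place of $Y$.

A union bound over these eight cases shows that, with probability at least $1-\alpha$, every $P(Y\in I,D=d|Z=z)$ with $I$ a half-line is estimated within $\eta_z$.

Let $L^\circ$ be (3.1) with $N_d$ replaced by $P_d-Q_d$, so that $L^\circ\le L$. Its last term equals $(P_0-Q_0)(A)-(P_1-Q_1)(B^c)-\bar p$. When $A$ and $B$ are half-lines, each term thus involves at most two half-line probabilities for each value of $Z$. On the event above, it follows that $(\widehat L^\circ-2\eta_0-2\eta_1)_+\le L$ for all pairs of half-lines. Integrating and taking infima gives $\hat s(\beta)\le s(\beta)$ for all $\beta$. QED.
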